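\documentclass[aps,pre,onecolumn,amsfonts,amssymb]{revtex4}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\newcommand{\Pe}{\mathrm{Pe}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{The Cost of Patchwork Sampling without Time Reversal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Patchwork sampling of a nonequilibrium steady state requires the time reversed process, which is usually unknown. We determine what is lost when only the forward process can be simulated. We assume that each patch has a spectral gap and that the possible transitions between patches are attempted with non-negligible probability. If the smallest weight of a patch is $e^{-\Delta}$, the worst-case cost of finding all weights with small relative error is, up to polynomial factors, $\exp[\Delta\max\{0,1-1/\Pe\}]$. The P\'eclet number $\Pe$ compares the speed at which the process can gain free energy with the relaxation rate inside a patch. The upper bound is attained by a splitting algorithm that starts from a single state, on a general state space with any number of metastable regions. The lower bound holds for every algorithm. Thus there is a sharp computational transition at $\Pe=1$, above which the problem is also NP-hard. With the time reversed process the cost is polynomial for all $\Pe$. As an example we treat an overdamped particle driven by a nonequilibrium bath of arbitrary dimension.
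\end{abstract}
\maketitle

\section{Introduction}

The stationary distribution of an ergodic system can in principle be read off from one long trajectory. If the regions of interest have probability $e^{-\Delta}$, or are connected only through regions of that probability, the trajectory typically needs a length of order $e^{\Delta}$. A common remedy is to cut the state space into patches, to sample each of them, and to determine their weights afterwards. We call minus the logarithm of a weight the free energy of the patch, also out of equilibrium.

In equilibrium this strategy is well understood. Examples are umbrella sampling \cite{TV77} and the truncation of reversible chains \cite{Kelly79}. Its efficiency is governed by the relaxation inside the patches and the overlap between them \cite{MR02,DTVW20}. For a density known up to normalization, polynomial bounds on the cost of a given relative error were recently proved in Ref.~\cite{LSW26}.

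K\"ursten and Behn \cite{KB16} extended truncation to processes without detailed balance by switching the direction of time whenever the process tries to leave its patch. For this one has to simulate the time reversed process. However, the reversal of a stochastic differential equation with drift $f$ and additive noise of strength $\sigma$ has drift $-f+\sigma^2\nabla\ln p_s$, where $p_s$ is the very density one is looking for. This raises the question whether time reversal is a convenience or a necessity.

Several methods use only the forward dynamics. Weighted ensemble \cite{HK96} and forward flux sampling \cite{AWW05} split trajectories. Nonequilibrium umbrella sampling \cite{WBD07}, exact milestoning \cite{BE15} and their relatives \cite{BZZ10,SLWD24} also reweight regions by solving a balance equation. The optimal asymptotic variance of weighted ensemble is known \cite{WAS20}, and convergence has been proved for idealized reweighting iterations \cite{EM21,EV22}. These results do not bound the total work from a cold start independently of the barrier heights.

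On the negative side, Bressan, Peserico and Pretto \cite{BPP18} showed that the probability of a single state can be harder to estimate without reversibility. They hide a rare transition from the algorithm, a device that we also use. Reversed dynamics has been exploited for rare event computations in Refs.~\cite{RL24,Fan26}.

In this paper we determine the worst-case cost of forward simulation up to polynomial factors. It is $e^{\kappa\Delta}$, where $\kappa=\max\{0,1-1/\Pe\}$ and $\Pe$ is a P\'eclet number defined below. For $\Pe\le1$ the barriers cost only a polynomial factor, and for $\Pe\to\infty$ one recovers the cost of direct simulation. Under the same assumptions patchwork sampling with time reversal is always polynomial. For $\Pe>1$ it can therefore be exponentially faster than every forward method.

In Sec.~\ref{sec:set} we state the assumptions and the result. Section~\ref{sec:with} treats sampling with time reversal. In Sec.~\ref{sec:without} we construct and analyze the forward algorithm and give an example. The matching lower bound is proved in Sec.~\ref{sec:lower}. The appendix contains an estimate for occupation times.

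\section{Patches and P\'eclet Number\label{sec:set}}

We consider a Markov chain with transition kernel $P$ and stationary distribution $\pi$ on a standard Borel space $X$. We write $\pi(f)=\int f\,\dd\pi$, and $\|\cdot\|$ for the norm of $L^2(\pi)$. The time reversed kernel is defined by
\begin{equation}
\pi(\dd x)P(x,\dd y)=\pi(\dd y)\widetilde P(y,\dd x).\label{eq:rev}
\end{equation}
Let $X_1,\dots,X_N$, $N\ge2$, be a partition into patches with weights $w_j=\pi(X_j)>0$. We put $w(x)=w_j$ for $x\in X_j$. The conditional distribution on $X_j$ is $\pi_j$, and $\Var_j$ is the corresponding variance. The probabilities of attempted transitions and the local Dirichlet forms are
\begin{equation}
Q_{jk}=\int\pi_j(\dd x)P(x,X_k),\qquad
\cE_j(f)=\frac12\int\pi_j(\dd x)\int_{X_j}P(x,\dd y)\,[f(y)-f(x)]^2 .
\end{equation}
The full Dirichlet form is $\cE(f)=\frac12\iint\pi(\dd x)P(x,\dd y)[f(y)-f(x)]^2=\pi\big(f(f-Pf)\big)$. It satisfies $\cE\ge\sum_jw_j\cE_j$. We make four assumptions.

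\begin{itemize}
\item[(A)] \emph{The patches relax.} For some $0<\gamma\le1$ we have $\gamma\Var_jf\le\cE_j(f)$ for all $j$ and all $f\in L^2(\pi)$.
\item[(B)] \emph{Transitions can be counted.} The matrix $Q$ is irreducible, and each off-diagonal entry is either zero or at least $q>0$.
\item[(C)] \emph{Climbing is limited.} There are $\Pe>0$, $b\ge1$ and a function $\psi$ with $1/w\le\psi\le b/w$ such that $V=w\max\{0,P\psi-\psi\}$ obeys
\begin{equation}
\pi_j(Vf^2)\le2\,\Pe\,\cE_j(f)+b\,\pi_j(|f|)^2\qquad\text{for all $j$ and $f\in L^2(\pi)$.}\label{eq:C}
\end{equation}
\item[(D)] \emph{Range and start.} All $w_j\ge e^{-\Delta}$. We are given one initial state whose law is at most $e^{\Lambda}\pi$, where $\Lambda\ge\Delta$.
\end{itemize}

Assumptions (A) and (B) are quantitative forms of what patchwork sampling needs already in equilibrium. They allow any number of wells and exponentially slow global mixing. On a finite state space (D) holds for any initial state $x$ with $\pi(x)\ge e^{-\Lambda}$.

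To interpret (C), take $\psi=1/w=e^{F}$, where $F$ is the free energy. Then $V(x)$ is the positive part of the mean of $e^{F(y)-F(x)}-1$ over one forward step $x\to y$. It is the speed at which the process climbs. Other choices of $\psi$ smooth out the steps of $F$. If $V\le v\le b$, then (A) implies (C) with
\begin{equation}
\Pe=\frac{v}{2\gamma}.\label{eq:Pe}
\end{equation}

An algorithm knows the constants above and can tell in which patch a state lies. It does not know $\pi$, $w$ or $\psi$. Its cost is the number of calls to a simulator that performs one step from a given state. For an accuracy $\varepsilon$ and a failure probability $\delta$ we put
\begin{equation}
M=\big\lceil\max\{100,\,N,\,2/\gamma,\,2/q,\,b,\,\Lambda,\,1/\varepsilon,\,1/\delta\}\big\rceil,\qquad
\kappa=\max\{0,\,1-1/\Pe\}.
\end{equation}
A random probability measure $\hat\pi$ is called \emph{accurate} if, for each fixed function $g$ with $|g|\le1/w$,
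\begin{equation}
\Pr\big(|\hat\pi(g)-\pi(g)|>\varepsilon\big)\le\delta .
\end{equation}
The choice $g=\mathbf 1_{X_j}/w_j$ shows that each weight is obtained with relative error $\varepsilon$, however small it is. Replacing $\delta$ by $\delta/N$ gives all weights at once. Averages of bounded observables within any patch are covered as well.

\medskip
\noindent\textbf{Theorem.}
{\itshape
\begin{itemize}
\item[(i)] Assume (A), (B) and (D). With simulators for $P$ and $\widetilde P$, patchwork sampling yields an accurate $\hat\pi$ at cost at most $M^{22}$.
\item[(ii)] Assume (A)--(D). With a simulator for $P$ alone, the algorithm of Sec.~\ref{sec:without} yields an accurate $\hat\pi$ at cost at most $M^{100}e^{\kappa\Delta}$.
\item[(iii)] Fix $\Pe>1$. For a sequence $\Delta\to\infty$ there are pairs of finite chains that satisfy (A)--(D) with common constants and $M=O(\Delta^2)$ for $\varepsilon=\delta=1/4$, and that have the following property. Any algorithm that simulates only $P$, and finds all weights of either chain with relative error $1/4$ with probability at least $3/4$, has worst-case cost at least $e^{\kappa\Delta}/(14\Delta)$.
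\end{itemize}}

We have made no attempt to reduce the powers of $M$. For reversible chains $\widetilde P=P$, so by (i) the exponential cost is a nonequilibrium effect.

Replacing $P$ by $(1+P)/2$ preserves $\pi$, (C) and (D), and halves $\gamma$ and $q$. In the proofs of (i) and (ii) we therefore assume $P(x,\{x\})\ge1/2$ and $1/\gamma,1/q\le M$. The variance of $f$ under $P(x,\cdot)$ is then at least $\frac12\int P(x,\dd y)[f(y)-f(x)]^2$. Integration over $x$ gives
\begin{equation}
\|Pf\|^2\le\|f\|^2-\cE(f).\label{eq:lazy}
\end{equation}
All states generated by our two algorithms have laws absolutely continuous with respect to $\pi$, so null sets can be ignored.

\section{Sampling with Time Reversal\label{sec:with}}

With time reversal each patch can be sampled without any information from the others. To prove (i) we only need to show that the truncated process of Ref.~\cite{KB16} relaxes quickly, and to find a starting point in every patch.

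The truncated process is a chain $K$ on $X_j\times\{+,-\}$. It proposes a step with $P$ if the sign is $+$ and with $\widetilde P$ otherwise. A proposal in $X_j$ is accepted. Any other proposal is rejected and the sign is flipped. By Eq.~\eqref{eq:rev} the product of $\pi_j$ and a uniform sign is stationary. For $f=(f_+,f_-)$ the Dirichlet form of $K$ satisfies
\begin{equation}
\cE_K(f)\ge\tfrac12\cE_j(f_+)+\tfrac12\cE_j(f_-)+\tfrac14\pi_j\big(\chi\,(f_+-f_-)^2\big),\qquad \chi(x)=P(x,X\setminus X_j).
\end{equation}
Since $\pi_j(\chi)\ge q$, the triangle inequality in $L^2(\chi\pi_j)$ and (A) give
\begin{equation}
\sqrt q\,|\pi_j(f_+)-\pi_j(f_-)|\le\sqrt{4\cE_K(f)}+\sqrt{\Var_jf_+}+\sqrt{\Var_jf_-}\le4\sqrt{\cE_K(f)/\gamma}.
\end{equation}
Hence the stationary variance of $f$ is at most $5\cE_K(f)/(\gamma q)$. By Eq.~\eqref{eq:lazy}, applied to $K$, both $K$ and its adjoint contract functions of mean zero by a factor $e^{-1/(10M^2)}$.

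In each patch we run $K$ for $2\tau$ steps, $\tau=M^{20}$, starting with the sign $+$, and record the second half. For $k\ne j$ let $\hat Q_{jk}$ be twice the fraction of recorded steps that are forward attempts to enter $X_k$. In a stationary run the $\hat Q_{jk}$ and the time average of $w_jg$ are unbiased. By the contraction their variances are at most $100M^2/\tau$. Chebyshev's inequality shows that all $N^2$ such averages have error at most $M^{-5}$, except with probability $M^{-5}$.

The first run begins at the given initial state. Each further patch gets as its starting point the first forward proposal that falls into it. Suppose the laws of the starting points found so far add up to at most $D\pi$. Then the forward proposal in any step of the next run has law at most $D\sum_jw_j\pi_jP=D\pi$. So $D$ grows by a factor of at most $1+2\tau$ per run, and always $D\le e^\Lambda(1+2\tau)^N$. After $\tau$ steps the distance from stationarity in total variation is thus at most $2De^{-\tau/(10M^2)}\le M^{-5}$ for each patch.

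With probability at least $1-\delta$, therefore, the vanishing $Q_{jk}$ are estimated as zero and the others with relative error at most $M^{-4}$. In particular all patches are found. We let $\hat w$ be the normalized solution of $\sum_{k\ne j}\hat w_k\hat Q_{kj}=\hat w_j\sum_{k\ne j}\hat Q_{jk}$. (Reference~\cite{KB16} also counts backward attempts, but these are not controlled by (B).) The true weights solve the same equations with $Q$.

By the Markov chain tree formula \cite{FW12}, $w_j$ is proportional to the sum, over spanning trees directed towards $j$, of the product of the $N-1$ entries of $Q$ on the tree. Hence $|\hat w_j/w_j-1|\le3M^{-3}$. Combining the empirical measures of the patches with the weights $\hat w_j$ gives an error of at most $4M^{-2}\le\varepsilon$ for $g$. The cost is $2N\tau\le M^{22}$, which proves (i).

\section{Sampling without Time Reversal\label{sec:without}}

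We begin with an intuitive picture. Without $\widetilde P$ we cannot confine the process to a patch. Instead we let it run freely and split it, so that it also reaches patches of small weight. At rare times we put it back to a fixed state, the seed of its current patch. The seeds then form a small Markov chain, whose stationary distribution takes care of the slow exchange between wells.

Three things have to be shown. Rare resets to typical seeds must cause only a small relative error, typical seeds must be found, and the statistical error must be controlled. The P\'eclet number enters only in the last point.

The splitting is a variant of weighted ensemble \cite{HK96}, and its variance is expressed through a Poisson equation as in Ref.~\cite{WAS20}. The reweighting follows Refs.~\cite{WBD07,BZZ10}. That long lag times reduce the bias of a coarse model is familiar from Markov state models \cite{SNS10}.

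\subsection{Algorithm}

We use the parameters
\begin{equation}
T=M^{20},\qquad R=M^{22},\qquad H=2R,\qquad n=\lceil M^{51}e^{\kappa\Delta}\rceil,\qquad\mu=\frac{e^{-\Delta}}{2n}.
\end{equation}

\emph{Trees.} A tree with root $x$ starts from one particle of mass one at $x$. At time $t=0,\dots,H-1$ let $W_k(t)$ be the total mass in $X_k$, and put
\begin{equation}
d_k(t)=\max\{W_k(t),e^{-\Delta}\}/n .
\end{equation}
Each particle of mass $\alpha$ in $X_k$ is replaced by $\lceil\alpha/d_k(t)\rceil$ copies, which share its mass equally. Then every copy makes an independent step with $P$. No particle is ever removed.

After splitting, the masses in $X_k$ are at most $d_k(t)$, and no mass falls below $\mu$. The population grows by at most $nN$ per step, so a tree costs at most $2nNH^2$. The branches are paths $(x_0,\dots,x_H)$. Weighted with their final masses they form a random probability measure $S$ on paths. Splitting conserves mass, so by induction in $t$ the expectation of $S$ is the law of the chain started at $x$.

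\emph{Seeds.} We maintain a set $B$ of indices, initially empty, and a seed $x_j^*\in X_j$ for each $j\in B$. For a path let $r_t$ be the number of times in $\{1,\dots,t\}$ that it spends in patches from $B$.

In round zero we grow one tree from the initial state. In each later round we grow a fresh, independent tree $S_j$ from every seed. If all branches of the round have $r_H\ge R$, we stop. Otherwise we take the first branch with $r_H<R$. It spends more than $R$ of the times $1,\dots,H$ in patches without a seed. We choose one of these times uniformly at random, make the state at that time the seed of its patch, and begin the next round.

We stop in round $N$ at the latest. At most $M^2$ trees are grown, and the total cost is at most $2nNH^2M^2\le M^{100}e^{\kappa\Delta}$.

\emph{Patchwork.} Along a path put $\xi_t=(1-1/T)^{r_t}$ if $r_t<R$, and $\xi_t=0$ otherwise. This is the probability that no reset has occurred up to time $t$. In the last round $\xi_0=1$ and $\xi_H=0$ on every branch. For the trees of that round we define the occupation measures and the reset distributions by
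\begin{equation}
\rho_j(f)=S_j\Big(\sum_{t=0}^{H-1}\xi_tf(x_t)\Big),\qquad
\nu_j(f)=S_j\Big(\sum_{t=1}^{H}(\xi_{t-1}-\xi_t)f(x_t)\Big).
\end{equation}
The matrix $\nu_j(X_k)$, $j,k\in B$, is stochastic. Let $c$ be any stationary probability vector of it. The output is
\begin{equation}
\hat\pi=\rho/\rho(X),\qquad\rho=\sum_{j\in B}c_j\rho_j .
\end{equation}

\subsection{Poisson Equation}

Fix $g$ with $|g|\le1/w$ and put $\bar g=g-\pi(g)$. Then $\pi(|\bar g|)\le2N$ and $|\bar g|\le(N+1)/w$. The error of the algorithm will be expressed by a solution $h$ of
\begin{equation}
h-Ph=\bar g.\label{eq:poisson}
\end{equation}
This function can be exponentially large. The point of this subsection is that it is nearly constant on $X_j$ on the scale $1/w_j$.

For $j\ne k$, any $f$, and constants $m_j,m_k$, the triangle inequality for the measure $\pi(\dd x)P(x,\dd y)$ on $X_j\times X_k$ gives
\begin{equation}
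\sqrt{w_jQ_{jk}}\,|m_j-m_k|\le\|(f-m_j)\mathbf 1_{X_j}\|+\|(f-m_k)\mathbf 1_{X_k}\|+\sqrt{2\cE(f)}.\label{eq:edge}
\end{equation}
Choosing the local means of $f$ as constants and using (A) and (B), we see that $\cE$ is bounded below by a positive multiple of the variance under $\pi$. By the Lax--Milgram lemma Eq.~\eqref{eq:poisson} has a solution $h\in L^2(\pi)$.

From now on let $m_j$ be a median of $h$ under $\pi_j$, and put
\begin{equation}
m(x)=m_j\ \text{ for }x\in X_j,\qquad u=h-m,\qquad\Gamma=Ph^2-(Ph)^2 .
\end{equation}
We shall prove
\begin{equation}
\pi(|u|)\le M^7,\qquad\pi(w\Gamma)\le M^{19}e^{\kappa\Delta}.\label{eq:key}
\end{equation}

The first step is a truncation argument known from elliptic equations with integrable data \cite{BG89}. For a compact interval $I$ let $h_I(x)$ be the point of $I$ nearest to $h(x)$. Let $\Theta$ be a convex function such that $\Theta'(s)$ is the point of $I$ nearest to $s$, minus the midpoint of $I$. Since $\Theta'$ is monotone and 1-Lipschitz,
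\[
\Theta(s')-\Theta(s)\ge\Theta'(s)(s'-s)+\tfrac12[\Theta'(s')-\Theta'(s)]^2 .
\]
We insert $s=h(x)$, $s'=h(y)$ and integrate with $\pi(\dd x)P(x,\dd y)$. The left side vanishes by stationarity. Hence, without any use of reversibility,
\begin{equation}
\cE(h_I)\le\pi\big(\Theta'(h)\bar g\big)\le N|I|.\label{eq:level}
\end{equation}

For $I=[m_j,m_j+t]$ we have $\Var_jh_I\ge\frac12t^2\pi_j(u\ge t)$. Thus (A) and Eq.~\eqref{eq:level} give $\pi_j(u\ge t)\le2N/(\gamma w_jt)$, and the same holds for $-u$.

Next let $Q_{jk}>0$, $j\neq k$, and let $I$ have the endpoints $m_j$ and $m_k$. These are the medians of $f=h_I$ in the two patches. A median differs from the mean by at most one standard deviation, so each term on the right of Eq.~\eqref{eq:edge} is at most $\sqrt{2\cE(h_I)/\gamma}$. With Eq.~\eqref{eq:level} we obtain $|m_j-m_k|\le18N/(\gamma qw_j)$. Putting $a=M^4$ we have shown
\begin{equation}
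\pi_j(w|u|\ge t)\le a/t,\qquad|m(y)-m(x)|\le a/w(x)\label{eq:weak}
\end{equation}
for all $t>0$ and almost every transition $x\to y$. In particular $u-Pu=\bar g+Pm-m$ satisfies
\begin{equation}
|u-Pu|\le2a/w.\label{eq:source}
\end{equation}

Let $Y=\pi(wu^2)/a^2=\sum_j\pi_j(w^2u^2)/a^2$. Then $\pi_j(w|u|\ge t)\le\min\{1,a/t,a^2Y/t^2\}$, and integration over $t$ gives
\begin{equation}
\pi_j(w|u|)\le\ell:=a\,(2+\max\{0,\ln Y\}).\label{eq:ell}
\end{equation}

The second step is an energy estimate with an exponential weight, in the spirit of Ref.~\cite{Davies87}. We use only as large a power of $\psi$ as the relaxation can absorb. Put
\begin{equation}
\beta=(1-\kappa)(1-1/M),\qquad\varphi=\psi^\beta,\qquad z=u/\varphi,\qquad L=e^{\kappa\Delta+1}.
\end{equation}
Then $\beta\,\Pe\le1-1/M$, and $w^{\beta-1}\le L$ because $\Delta\le M$. Moreover $w^{-\beta}\le\varphi\le bw^{-\beta}$, and concavity gives $P\varphi-\varphi\le\beta\psi^{\beta-1}(P\psi-\psi)\le\beta w^{-\beta}V$. Expanding the square and using stationarity we find the identity
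\begin{equation}
\iint\pi(\dd x)P(x,\dd y)\,\varphi(y)[z(y)-z(x)]^2=2\pi\big(z(u-Pu)\big)+\pi\big(z^2(P\varphi-\varphi)\big).\label{eq:energy}
\end{equation}
Its left side is at least $2\mathcal D$, where $\mathcal D=\sum_jw_j^{1-\beta}\cE_j(z)$. From Eq.~\eqref{eq:ell} we have $\pi_j(|z|)\le w_j^{\beta-1}\ell$, and hence
\begin{equation}
\pi_j(|z|)\le L\ell,\qquad w_j^{1-\beta}\pi_j(|z|)^2\le L\ell^2.\label{eq:means}
\end{equation}
By Eq.~\eqref{eq:source} the first term on the right of Eq.~\eqref{eq:energy} is at most $4aNL\ell\le2NL\ell^2$. By (C) the second is at most $2\beta\,\Pe\,\mathcal D+bNL\ell^2$. Therefore $2\mathcal D/M\le3M^2L\ell^2$. Now (A) and Eq.~\eqref{eq:means} yield
\begin{equation}
a^2Y\le b^2\sum_jw_j^{1-\beta}\pi_j(z^2)\le b^2\big(\mathcal D/\gamma+NL\ell^2\big)\le M^7e^{\kappa\Delta}\ell^2 .\label{eq:close}
\end{equation}

This closes the estimate, since $\ell$ depends only logarithmically on $Y$. If $Y\ge1$, then $\ell\le4aY^{1/4}$, so Eq.~\eqref{eq:close} gives $Y\le256M^{14}e^{2\kappa\Delta}$. In all cases $\ell\le3Ma=3M^5$. Thus $\pi(|u|)\le N\ell\le M^7$, and Eq.~\eqref{eq:close} gives $\pi(wu^2)\le9M^{17}e^{\kappa\Delta}$.

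Finally, Eq.~\eqref{eq:weak} implies
\[
\Gamma(x)\le\int P(x,\dd y)[h(y)-m(x)]^2\le2Pu^2(x)+2a^2/w(x)^2 .
\]
Since $w_k\ge w_jQ_{jk}$, almost every transition $x\to y$ has $w(x)\le w(y)/q$. Hence $\pi(w\Gamma)\le2\pi(wu^2)/q+2Na^2$, which completes the proof of Eq.~\eqref{eq:key}.

\subsection{Seeds}

We apply Eq.~\eqref{eq:key} to two observables, the given $g$ and $1/w$. With the sum running over these two, define
\begin{equation}
\Phi=\frac1{Nw}+\sum\Big(\frac{|u|}{M^7}+\frac{w\Gamma}{M^{19}e^{\kappa\Delta}}\Big),\qquad
G=\Phi+\frac1H\sum_{t=0}^HP^t\Phi .
\end{equation}
Then $\pi(\Phi)\le5$ and $\pi(G)\le15$. We call a state bad if it lies in $E=\{wG>M^4\}$. This set does not depend on the run of the algorithm. Markov's inequality gives $\pi_j(E)\le15M^{-4}\le p:=M^{-3}$ for every $j$.

The algorithm cannot recognize bad states. It avoids them because no branch stays among them for long. In the appendix we show that the stationary chain satisfies
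\begin{equation}
\Pr\big(\#\{1\le t\le H:x_t\in E\}\ge8pH\big)\le e^{-\gamma pH}.\label{eq:occ}
\end{equation}

Suppose the laws of the initial state and of the seeds chosen so far add up to at most $D\pi$. Every branch has mass at least $\mu$. Given the trees of the next round, the new seed therefore lies in a set $A$ with probability at most $(R\mu)^{-1}\sum_S\sum_{t=1}^HS(x_t\in A)$, where $S$ runs over these trees. The expectation of this is at most $2D\pi(A)/\mu$. By induction we can take $D=e^\Lambda(3/\mu)^N$ throughout.

If some branch visits $E$ at least $8pH$ times, the paths with this property have $S$-mass at least $\mu$. By Eq.~\eqref{eq:occ} the probability that this happens in any round is at most
\begin{equation}
(N+1)D\mu^{-1}e^{-\gamma pH}\le\exp(7M^2-2M^{18})\le M^{-2},
\end{equation}
where we used $\ln(3/\mu)\le5M$. If it does not happen in a given round, the seed chosen in that round is bad with conditional probability at most $8pH/R=16p$. Hence the probability that any seed is bad is at most $17M^{-2}$.

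\subsection{Error of the Patchwork}

Consider a tree $S_j$ in any round, conditioned on the previous rounds, and suppose that $x_j^*\notin E$. The set $B$, and hence the function $\xi_t$ of the path, is then fixed. The expectation of $\sum_{t=0}^HS_j(\Phi(x_t))$ is at most $HG(x_j^*)\le M^4H/w_j$. Except with probability $M^{-4}$ this sum is at most $M^8H/w_j$. In that case, for both observables and all $k,t$,
\begin{equation}
\sum_{t=0}^HS_j(|u(x_t)|)\le\frac{M^{15}H}{w_j},\qquad
\sum_{t=0}^HS_j\big((w\Gamma)(x_t)\big)\le\frac{M^{27}He^{\kappa\Delta}}{w_j},\qquad
d_k(t)\le\frac{M^9H}{n}\,\frac{w_k}{w_j}.\label{eq:three}
\end{equation}
For the last bound we used $W_k(t)\le M^9Hw_k/w_j$ and $e^{-\Delta}\le w_k/w_j$. It says that the splitting adapts to the unknown weights.

The statistical error of the tree is
\begin{equation}
Z_j=S_j\Big(\sum_{t=0}^{H-1}\xi_t\,[h(x_{t+1})-Ph(x_t)]\Big).
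\end{equation}
The descendants of a particle carry its whole mass. So the $t$-th term is a sum over the copies present after splitting at time $t$, and these make independent steps. Thus $Z_j$ is a sum of martingale differences. The conditional variance of the $t$-th term is at most $\sum_kd_k(t)S_j\big((\mathbf 1_{X_k}\Gamma)(x_t)\big)$. Under Eq.~\eqref{eq:three} these variances add up to at most
\begin{equation}
\frac{M^{36}H^2e^{\kappa\Delta}}{nw_j^2}\le\frac{4M^{29}}{w_j^2}.
\end{equation}
We stop the martingale just before the sum of its conditional variances exceeds this value and apply Chebyshev's inequality. The probability that Eq.~\eqref{eq:three} holds but $|Z_j|>M^{17}/w_j$ is then at most $4M^{-5}\le M^{-4}$.

We add the failure probabilities over the two observables and the at most $M^2$ trees. With probability at least $1-20M^{-2}\ge1-\delta$, no seed is bad and all the preceding bounds hold in the last round. We now work on this event.

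Note that $(1-1/T)^{R-1}\le e^{1-M^2}\le e^{-\Delta}/T$. In particular $\xi_{t-1}-\xi_t\le1/T$ for all $t$, so Eq.~\eqref{eq:three} gives $w_j\nu_j(|u|)\le2M^{17}$. Also $w_j|u(x_j^*)|\le M^{11}$, because $x_j^*\notin E$. Therefore
\begin{equation}
|u(x_j^*)-\nu_j(u)+Z_j|\le4M^{17}/w_j.\label{eq:local}
\end{equation}

Summation by parts along each branch, together with Eq.~\eqref{eq:poisson}, gives $\rho_j(\bar g)=h(x_j^*)-\nu_j(h)+Z_j$. We multiply by $c_j$ and sum. The exponentially large part $m$ of $h$ cancels exactly, since the stationarity of $c$ implies $\sum_jc_j\nu_j(m)=\sum_jc_jm_j$. By Eq.~\eqref{eq:local},
\begin{equation}
|\rho(\bar g)|\le4M^{17}\sum_{j\in B}c_j/w_j .\label{eq:cancel}
\end{equation}

At the first $R-1$ visits to seeded patches we have $\xi_{t-1}-\xi_t=\xi_t/(T-1)$. At the $R$-th visit this difference is at most $e^{-\Delta}/T$, and at all other times it vanishes. Using again the stationarity of $c$, and $\rho(1/w)\ge1$, we get
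\begin{equation}
\sum_{j\in B}\frac{c_j}{w_j}=\sum_{j\in B}c_j\nu_j(1/w)\le\frac{\rho(1/w)}{T-1}+\frac1T\le\frac{3\rho(1/w)}T .
\end{equation}
Inserting this in Eq.~\eqref{eq:cancel} and dividing by $\rho(X)$ gives
\begin{equation}
|\hat\pi(g)-\pi(g)|\le12M^{-3}\,\hat\pi(1/w).
\end{equation}
The same inequality holds with $1/w$ in place of $g$. Since $\pi(1/w)=N$, it implies $\hat\pi(1/w)\le2N$. The error for $g$ is therefore at most $24M^{-2}\le\varepsilon$. This proves (ii).

\subsection{Example}

The assumptions can be checked without knowing $\pi$. Consider an overdamped particle on an interval with reflecting ends,
\begin{equation}
\dot z=f(z,y)+\sigma\dot W,\qquad|f|\le f_0 ,
\end{equation}
where $W$ is a Wiener process. The force depends on a bath $y$ of arbitrary dimension, which may in turn be influenced by the particle. We only require that the bath is renewed at a rate $1/\tau_c$.

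We discretize $z$ on $N$ sites with spacing $l$ and use the time step $l^2/(2\sigma^2)$. The patch $X_j$ consists of all states with the particle at site $j$. The particle hops to $j\pm1$ with probability $(1\pm\eta)/4$, where $\eta=fl/\sigma^2$, and hops beyond the ends are rejected. We take $l$ so small that $\eta_0=f_0l/\sigma^2\le1/10$. Renewal means that $P(x,\cdot)\ge\alpha\,\omega_j$ for $x\in X_j$, where $\omega_j$ is a probability measure on $X_j$ and $\alpha=l^2/(2\sigma^2\tau_c)$. Otherwise $P$ is arbitrary. By Doeblin's criterion $\pi$ exists and is unique.

Assumption (B) holds with $q=1/5$. Assumption (A) holds with $\gamma=\alpha/2$, because
\[
\cE_j(\phi)\ge\frac\alpha2\iint\pi_j(\dd x)\,\omega_j(\dd x')[\phi(x')-\phi(x)]^2\ge\frac\alpha2\Var_j\phi .
\]
The net flux between neighboring sites vanishes, so $|\ln(w_{j+1}/w_j)|\le d:=\ln[(1+\eta_0)/(1-\eta_0)]$. Moreover $\pi\ge\alpha w_1\omega_1$. Starting from $\omega_1$ we thus have (D) with $\Delta=Nd+\ln N$ and $\Lambda=\Delta+\ln(1/\alpha)$.

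For (C) we extend $w_j$ to all integers by reflection, with $w_{1-j}=w_j$ and period $2N$, and put
\begin{equation}
\psi(j)=\tanh(3d/2)\sum_{k\in\mathbb Z}e^{-2d|j-k|}/w_k .
\end{equation}
Then $1/w\le\psi\le3/w$. By symmetry $\psi(0)=\psi(1)$ and $\psi(N+1)=\psi(N)$, so the rejected hops need no separate treatment. Estimating each exponential separately gives
\begin{equation}
\frac{P\psi-\psi}{\psi}\le\frac{\cosh2d-1+\eta_0\sinh2d}2=\frac{6\eta_0^2+2\eta_0^4}{(1-\eta_0^2)^2},
\end{equation}
and hence $V\le19\eta_0^2$. By Eq.~\eqref{eq:Pe} we can take $\Pe=38f_0^2\tau_c/\sigma^2$, independently of $l$. If this number is at most one, the cost is polynomial in $N$, $1/\alpha$, $1/\varepsilon$ and $1/\delta$, whatever the number and depth of the wells and the dimension of the bath.

\section{Lower Bound\label{sec:lower}}

Imagine a particle that can be activated at the bottom of a well. While active it climbs at speed $v$, and it becomes passive again at rate $2\gamma$. It reaches the height $\Delta$ with probability about $e^{-2\gamma\Delta/v}=e^{-\Delta/\Pe}$. An activation probability as small as $e^{-\kappa\Delta}$ therefore suffices to change the weight at the top. A forward simulation has to wait for this event. A backward simulation meets the active particles at the top, where they are not rare. We now make this precise.

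Fix $\Pe>1$ and an integer $k\ge2/\kappa$, and put
\begin{equation}
J=k^2,\qquad\lambda=\frac k{k+1},\qquad\omega=\frac1{k\,\Pe},\qquad r=\frac1{1+\omega},\qquad\zeta=(\lambda/r)^J .
\end{equation}
Then $\lambda<r<1$, and
\begin{equation}
\ln(1/\zeta)=k^2\big[\ln(1+1/k)-\ln(1+\omega)\big]\ge\kappa k-\tfrac12 .\label{eq:zeta}
\end{equation}
In particular $4\zeta\le1$. There are $N=J+1$ patches, labeled $j=0,\dots,J$. Each consists of a passive state $o_j$ and an active state $s_j$. The transition probabilities are
\begin{equation}
\begin{aligned}
&P(o_j,o_{j+1})=\lambda/4,\qquad P(o_{j+1},o_j)=1/4,\qquad P(s_j,s_{j+1})=1/4,\qquad P(s_j,o_j)=\omega/4\qquad(j<J),\\
&P(s_J,o_J)=(1+\omega)/4,\qquad P(o_0,s_0)=\theta ,
\end{aligned}
\end{equation}
and with the remaining probability the chain stays put. The two chains of part (iii) are given by
\begin{equation}
\theta=0\qquad\text{and}\qquad\theta=\theta_*:=(1+\omega)(r-\lambda)\zeta\le2\zeta/k .
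\end{equation}

Stationarity is equivalent to balance at the active states and between neighboring patches, that is, to
\[
(1+\omega)\pi(s_0)=4\theta\pi(o_0),\qquad\pi(s_{j+1})=r\pi(s_j),\qquad\pi(o_{j+1})=\lambda\pi(o_j)+\pi(s_j).
\]
For $\theta=0$ the active states are transient and $w_j\propto\lambda^j$. For $\theta=\theta_*$ the solution is
\begin{equation}
\frac{\pi(s_j)}{\pi(o_0)}=4\zeta(r-\lambda)r^j,\qquad
\frac{w_j}{\pi(o_0)}=(1-4\zeta)\lambda^j+4\zeta(1+r-\lambda)r^j .\label{eq:sol}
\end{equation}
In both cases $\lambda\le w_{j+1}/w_j\le1$ and $\pi(s_j)\le\pi(o_j)$.

We check the assumptions. The transition $s_j\to o_j$ alone gives (A) with $\gamma=\omega/8$. Assumption (B) holds with $q=1/8$. For $\psi=1/w$ and $b=1$ only upward steps increase $\psi$, so $V\le v=(1/\lambda-1)/4=1/(4k)$. Equation~\eqref{eq:Pe} then gives (C) with exactly the prescribed $\Pe$. Since $w_0\ge1/N$ and $\lambda^J\ge e^{-k}$, (D) holds for the initial state $o_0$ with $\Lambda=\Delta=k+\ln N$. Hence $M=O(\Delta^2)$.

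The ratio $w_J/w_0$ equals $\lambda^J$ for $\theta=0$. By Eq.~\eqref{eq:sol} it is at least $4\lambda^J$ for $\theta=\theta_*$. Weights with relative error $1/4$ determine this ratio up to a factor $5/3$. As $(5/3)^2<4$, no output is correct for both chains. The laws of the two outputs must therefore differ by at least $1/2$ in total variation.

On the other hand the two simulators can be coupled so that each call, at any state, gives different answers with probability at most $\theta_*$. The number of calls is thus at least
\begin{equation}
\frac1{2\theta_*}\ge\frac{k\,e^{\kappa k}}{4\sqrt e}\ge\frac{e^{\kappa\Delta}}{14\Delta},
\end{equation}
where we used Eq.~\eqref{eq:zeta} and $e^{\kappa\Delta}\le2k^2e^{\kappa k}$. This proves (iii). The argument remains valid if the algorithm knows both candidates and is given the typical state $o_j$ in every patch.

Access to the program of the simulator does not remove the difficulty. Let $\Pe>1$ be rational. Take a Boolean formula in $i$ variables with at most one satisfying assignment, and put $k=\lceil(i+2)/\kappa\rceil$. Then $\theta_*\le2^{-i-1}$. We implement the activation as follows. At $o_0$, with probability $1/2$, we draw a uniformly random assignment. If it satisfies the formula, we move to $s_0$ with probability $2^{i+1}\theta_*$. This simulator runs in expected polynomial time. It has $\theta=\theta_*$ if the formula is satisfiable and $\theta=0$ otherwise.

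Valiant and Vazirani \cite{VV86} proved that a randomized polynomial-time algorithm that distinguishes formulas with no solution from formulas with exactly one implies $\mathrm{NP}=\mathrm{RP}$. Unless this equality holds, no randomized algorithm finds the weights in time polynomial in $M$ and in the length and running time of the simulator.

\section{Conclusion}

We have determined what the time reversed process is worth in patchwork sampling. If it can be simulated, relaxation inside the patches and countable transition attempts suffice for polynomial cost. If it cannot, the worst-case cost is $e^{\kappa\Delta}$ up to polynomial factors. For $\Pe\le1$ forward simulation from a single state overcomes all barriers at polynomial cost. For $\Pe>1$ a fraction $1-1/\Pe$ of the free energy range remains in the exponent. This applies to weighted ensemble, forward flux sampling, nonequilibrium umbrella sampling, and every other method based on forward steps.

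The exponent is sharp for the class defined by (A)--(D), and individual systems can be easier. The polynomial factors in our proofs are far too large for practical use. We have worked in discrete time, and (B) requires that very unlikely jumps between distant patches are absent, as in integration schemes with bounded increments. In the lower bound the hidden variable relaxes by jumps. We do not know whether the threshold is higher when all variables have continuous paths.

\appendix
\section{Occupation Times of Small Sets}

We prove Eq.~\eqref{eq:occ} by an operator estimate of the kind used for Chernoff bounds for Markov chains \cite{Lezaud98}. Only the local gaps are needed. Let $\pi_j(E)\le p$ for all $j$. By (A), every $\phi\in L^2(\pi)$ satisfies
\begin{equation}
\pi(\mathbf 1_E\phi^2)\le\sum_jw_j\big[2p\,\pi_j(\phi)^2+2\Var_j\phi\big]\le2p\|\phi\|^2+\frac2\gamma\cE(\phi).
\end{equation}
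Let $U$ be multiplication by $e^{\gamma\mathbf 1_E/4}$, and put $\phi=Uf$. Then
\begin{equation}
\|\phi\|^2-\|f\|^2\le\frac\gamma2\pi(\mathbf 1_E\phi^2)\le\gamma p\|\phi\|^2+\cE(\phi).
\end{equation}
Together with Eq.~\eqref{eq:lazy} and $\|\phi\|^2\le e^{1/2}\|f\|^2$ this gives $\|PUf\|^2\le(1+2\gamma p)\|f\|^2$. For the stationary chain the expectation of $\exp\big[\frac\gamma4\sum_{t=1}^H\mathbf 1_E(x_t)\big]$ is therefore
\begin{equation}
\pi\big((PU)^H1\big)\le e^{\gamma pH}.
\end{equation}
Markov's inequality at the level $e^{2\gamma pH}$ yields Eq.~\eqref{eq:occ}.

\end{document}
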